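\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{\textbf{Sharp Constants for Empirical Measures\\ in Wasserstein Distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical measure of $n$ samples in $\R^d$ approximates its source within $Cn^{-1/d}$ in Wasserstein distance. Accuracy $\eps$ is therefore guaranteed after $(C/\eps)^d$ samples, so the constant $C$ has an exponential effect on the sample complexity. Its optimal value in high dimension has remained open: for the Euclidean unit ball, the published upper and lower bounds tend to $8$ and $1$. This paper shows that the worst-case error is governed by the best separation of about $n$ points, with leading constant one, in every compact metric space. For the Euclidean ball and $1\le p\le2$, the optimal constant for $W_p$ that is valid for all $n$ tends to $\sqrt2$, and this remains true under a moment condition. For large $n$, the optimal constant is $(2+o(1))\Delta_d^{1/d}$, where $\Delta_d$ is the density of the best sphere packing in $\R^d$. Hence the empirical measure attains the minimax constant in high dimension if and only if Minkowski's bound $\Delta_d\ge2^{-d}$ has the correct exponent. We give the corresponding results for every norm, and we close a logarithmic gap in the exponent of the sample complexity of Lipschitz predictors with a learned metric.
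\end{abstract}

\section{Introduction}
Replacing a distribution by a sample from it is a basic step in machine learning, and the Wasserstein distance is a standard measure of the resulting error. It controls the generalization of Lipschitz classifiers \cite{LB04}, serves as a training objective for generative models \cite{ACB17}, and sets the radius of the uncertainty set in distributionally robust optimization \cite{MK18}. The distribution $\mu$ is unknown in these applications, so one needs a guarantee of the form
\begin{equation}\label{eq:goal}
\big(\E\,W_p^p(\mu,\mu_n)\big)^{1/p}\le C\,n^{-1/d}\qquad\text{for every }\mu\text{ on the domain},
\end{equation}
where $\mu_n$ is the empirical measure and $d>2p$ is the dimension.

The exponent in \eqref{eq:goal} goes back to Dudley \cite{Dud69}. The constant is less well understood, although losing a factor of two in $C$ means losing a factor of $2^d$ in the sample size. Kloeckner \cite[Remark 2.2]{Klo20} gave explicit constants for the cube and asked for a non-asymptotic bound with optimal asymptotic behavior. Fournier \cite{Fou23} optimized the existing arguments and obtained the best constants that we know of. As $d\to\infty$, they exceed his lower bounds by a factor of $8$ in the Euclidean norm and of $4$ in the maximum norm.

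These arguments cover the domain by small cells and move mass inside the cells. We show that the correct quantity comes from packing. If $\mu$ is uniform on many more than $n$ points at mutual distance $\eps$, then most points are never sampled and the error is at least about $\eps$. Our main result is that this simple example is asymptotically the worst one.

\textbf{Our Contributions:}
\begin{itemize}
\item We prove a non-asymptotic bound with the optimal leading term in every compact metric space. It determines the best constant in \eqref{eq:goal} within a factor $1+O(p\ln d/d)$, both over all $n$ and for large $n$, which answers Kloeckner's question (Theorems \ref{thm:general} and \ref{thm:constant}).
\item We evaluate the constant in the standard settings of Table \ref{tab}, and in the moment inequality of Fournier and Guillin (Theorems \ref{thm:norms} and \ref{thm:moments}).
\item For a norm whose unit ball has packing density $\delta$, we show that the empirical measure loses a factor $(2+o(1))\delta^{1/d}$ against the best estimator (Theorem \ref{thm:packing}).
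\item We characterize, up to a factor $1+o(1)$, the generalization gap of Lipschitz functions composed with linear maps of bounded Frobenius norm. This closes the gap in the exponent left by Magen and Shamir \cite{MS23} (Theorem \ref{thm:learned}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
&\multicolumn{2}{c}{Bounds in \cite{Klo20,Fou23}}&\multicolumn{2}{c}{Optimal constant (this paper)}\\
Domain and norm&lower&upper&all $n$&large $n$\\ \midrule
Unit ball, Euclidean&$1$&$8$&$\sqrt2$&$2\Delta_d^{1/d}$\\
$[0,1]^d$, Euclidean&$\sqrt{d/(2\pi e)}$&$2\sqrt d$&$\sqrt{d/2}$&$2\Delta_d^{1/d}\sqrt{d/(2\pi e)}$\\
$[0,1]^d$, maximum&$1/2$&$2$&$2$&$1$\\
Unit ball, other $\ell_r$ norms&$1$&$24$&at most $4$&$2\delta^{1/d}$\\ \bottomrule
\end{tabular}
\caption{The constant in \eqref{eq:goal} for $1\le p\le2$, up to a factor $1+o(1)$ as $d\to\infty$.}
\label{tab}
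\end{table}

\subsection{Related Works}
Upper bounds for general measures mostly rely on multiscale partitions \cite{Dud69,AKT84,DSS13,BL14,FG15,WB19}, which we also use for our remainder term. Lei \cite{Lei20} showed that the Euclidean constant stays bounded as $d$ grows, and later work \cite{Fou23} made such a bound explicit. Singh and P\'oczos \cite{SP18} use packings to prove minimax lower bounds, which match covering upper bounds up to constant factors in standard cases.

Another line of work fixes $\mu$ and lets $n$ grow. For matching two uniform samples in the cube, Talagrand \cite{Tal92} found the constant within a factor $1+O(\ln d/d)$ for every norm. Other fixed distributions are treated in \cite{DY95,BB13}. These limits are not uniform in $\mu$, so they do not give \eqref{eq:goal}. Smoothing a sample before transporting it is a familiar device in this literature; for example, \cite{AST19} uses the heat kernel, which preserves the uniform measure. Our new ingredient is a smoothing kernel that preserves an arbitrary $\mu$ and whose range is the packing distance.

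For learned linear maps, Magen and Shamir \cite{MS23} give the size-independent bounds that we sharpen in Section \ref{sec:learned}. Empirical rates for the related max-sliced and subspace robust \cite{PC19} distances in Hilbert space are studied in \cite{Boe24,Vas25}.

\section{Problem Setting}
Let $(\X,\dist)$ be a compact metric space of diameter $D>0$, and let $p\ge1$. The quantity $W_p^p(\mu,\nu)$ is the least value of $\E\dist(X,Y)^p$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Given independent samples $X_1,\dots,X_n$ from $\mu$, put $\mu_n=\frac1n\sum_i\delta_{X_i}$. The worst-case risk of the empirical measure is
\[
R_n(\X):=\sup_\mu\big(\E\,W_p^p(\mu,\mu_n)\big)^{1/p}.
\]
For $p=1$, Kantorovich duality identifies $R_n$ with the worst-case expected generalization gap of the class of $1$-Lipschitz functions. By convexity of $W_p^p$, and by considering two points at distance $D$,
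\begin{equation}\label{eq:R1}
R_n\le R_1,\qquad R_1^p=\sup_\mu\E\dist(X_1,X_2)^p\ge D^p/2 .
\end{equation}

A set is $\eps$-separated if its pairwise distances are at least $\eps$. Let $N(\eps)$ be the largest size of such a set in $\X$. For $m\ge2$, the best separation of $m$ points is
\[
s(m):=\max_{x_1,\dots,x_m\in\X}\ \min_{i\ne j}\dist(x_i,x_j).
\]
Thus $N(\eps)\ge m$ if and only if $s(m)\ge\eps$.

Throughout, $d\ge4p$ is an integer. The best constant in \eqref{eq:goal} is
\[
C_d(\X):=\sup_{n\ge1}n^{1/d}R_n(\X).
\]
We write $A\simeq B$ if $d^{-cp/d}B\le A\le d^{cp/d}B$ for an absolute constant $c$. When $p\ln d\le d$, this gives $A=(1+O(p\ln d/d))B$, uniformly over the space $\X$. We ask three questions:
\begin{enumerate}
\item Which geometric quantity determines $R_n$ to first order, and what is $C_d(\X)$?
\item Does the constant improve for large samples, and can another estimator do better?
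\item What changes when the metric is chosen after seeing the data?
\end{enumerate}
Section \ref{sec:main} answers the first two, and Section \ref{sec:learned} answers the third.

\section{Empirical Measures and Packings}\label{sec:main}
\subsection{Theoretical Guarantees in a General Metric Space}
The following lemma says that, once $n$ is much larger than $N(\eps)$, moves of length less than $\eps$ bring $\mu_n$ close to $\mu$ in total variation. For a signed measure $\nu$ on a finite set, write $\|\nu\|_1=\sum_x|\nu(x)|$.

\begin{lemma}\label{lem:kernel}
Let $\mu$ have finite support $S\subset\X$, and let $\eps>0$ and $n\ge1$. There is a Markov kernel $Q$ on $S$ such that $\mu Q=\mu$, $Q(x,y)=0$ whenever $\dist(x,y)\ge\eps$, and
\[
\E\|\mu_nQ-\mu\|_1\le3\big(N(\eps)/n\big)^{1/3}.
\]
\end{lemma}

The kernel depends on $\mu$ and is used only in the analysis. The small amount of mass that it leaves unmatched can be moved by a multiscale coupling, whose constants then affect only the remainder.

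\begin{theorem}\label{thm:general}
For every compact metric space $\X$, $p\ge1$, $n\ge1$ and $\eps>0$,
\[
\eps\Big(1-\frac n{N(\eps)}\Big)_+^{1/p}\le R_n(\X)\le\eps\big(1+8\,\Gamma^{1/p}\big),
\]
where
\[
\Gamma=\Big(\frac{N(\eps)}n\Big)^{1/3}+\sum_{j\ge0:\ 2^j\eps\le D}2^{jp}\Big(\frac{N(2^j\eps)}n\Big)^{1/2}.
\]
\end{theorem}

Both sides have leading term $\eps$. As a result, the optimal constants are given by purely geometric quantities.

\begin{theorem}\label{thm:constant}
For every compact metric space $\X$ and every integer $d\ge4p$,
\begin{align}
C_d(\X)&\simeq\max\Big\{R_1(\X),\ \sup_{m\ge d}m^{1/d}s(m)\Big\},\label{eq:all}\\
\limsup_{n\to\infty}n^{1/d}R_n(\X)&\simeq\limsup_{m\to\infty}m^{1/d}s(m).\label{eq:large}
\end{align}
In each line, the left side lies between $d^{-3/d}$ and $d^{27p/d}$ times the right side. If $m^{1/d}s(m)$ converges, then \eqref{eq:large} also holds with $\liminf$ on the left.
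\end{theorem}

\subsection{Optimal Constants in Normed Spaces}
Let $B_2^d$ be the Euclidean unit ball, and put $\kappa_p:=2^{\max\{1/2,\,1-1/p\}}$. In particular, $\kappa_1=\kappa_2=\sqrt2$.

\begin{theorem}\label{thm:norms}
\textup{(a)} In the Euclidean norm, $C_d(B_2^d)\simeq\kappa_p$ and $C_d([0,1]^d)\simeq\kappa_p\sqrt d/2$.

\textup{(b)} For any norm on $\R^d$ with unit ball $K$, we have $C_d(K)\le4d^{27p/d}$. In the maximum norm, $C_d([-1,1]^d)\simeq4$.
\end{theorem}

For $p\le2$, part (a) replaces the limiting constant $8$ of \cite{Fou23} by $\sqrt2$. This divides the guaranteed sample size by $(4\sqrt2-o(1))^d$. Part (b) shows that the maximum norm is asymptotically the worst norm. It also shows that the limiting constant of \cite{Klo20,Fou23} for that norm, which appeared to be four times too large, cannot be improved.

The Euclidean constant does not change when boundedness is relaxed to the moment condition used in \cite{FG15}.

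\begin{theorem}\label{thm:moments}
Fix $p\ge1$ and $q>p$ with $q\ge2$. Let $F_d$ be the smallest constant such that
\[
\big(\E\,W_p^p(\mu,\mu_n)\big)^{1/p}\le F_d\,\Big(\int\|x\|_2^q\,d\mu\Big)^{1/q}n^{-1/d}
\]
for all $n\ge1$ and all $\mu$ on Euclidean $\R^d$. Then $F_d\to\kappa_p$ as $d\to\infty$.
\end{theorem}

Theorem \ref{thm:general} also describes the risk at a given sample size.

\begin{prop}\label{prop:each}
For the unit ball $K$ of any norm on $\R^d$ and all $n\ge2d^{3p}$,
\[
(1-1/d)\,s(dn)\le R_n(K)\le(1+256/d)\,s\big(\lfloor n/d^{3p}\rfloor\big).
\]
In particular, fix $p$ and a non-integer $a>1$, and let $n=\lfloor a^d\rfloor$. In the maximum norm, $R_n([0,1]^d)\to1/\lfloor a\rfloor$ as $d\to\infty$.
\end{prop}

The worst-case learning curve on a high-dimensional cube is therefore a staircase. For example, $2.1^d$ samples and $2.9^d$ samples give the same limiting error $1/2$.

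\subsection{Large Samples and the Sphere Packing Problem}
Let $\delta(K)$ be the largest density of a packing of $\R^d$ by translates of $K$, so that $\Delta_d=\delta(B_2^d)$. For $\X\subset\R^d$, define the minimax risk
\[
R_n^*(\X):=\inf_{\widehat\mu}\sup_\mu\big(\E\,W_p^p(\mu,\widehat\mu)\big)^{1/p}.
\]
Here $\mu$ ranges over distributions on $\X$, and the estimator $\widehat\mu$ may return any distribution on $\R^d$.

\begin{theorem}\label{thm:packing}
Equip $\R^d$ with a norm with unit ball $K$. Let $\X$ be a convex body and $V=\vol(\X)/\vol(K)$. Then
\[
\limsup_{n\to\infty}n^{1/d}R_n(\X)\simeq2\,\delta(K)^{1/d}\,V^{1/d},
\qquad
\limsup_{n\to\infty}n^{1/d}R_n^*(\X)\simeq V^{1/d}.
\]
Both statements also hold with $\liminf$.
\end{theorem}

The price of using the empirical measure is thus the factor $2\delta(K)^{1/d}\in[1,2]$. Cubes tile space, so the factor equals $2$ in the maximum norm. In the Euclidean norm, Minkowski's bound $\Delta_d\ge2^{-d}$ and the bound $\Delta_d\le2^{-(0.599-o(1))d}$ of \cite{KL78} place it between $1$ and $1.321$ for large $d$. Any better estimate of the packing exponent transfers directly. Conversely, evaluating the large-sample constant to first order is equivalent to finding that exponent. The factor tends to one if and only if $\Delta_d=2^{-(1+o(1))d}$.

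\section{Lipschitz Predictors with a Learned Metric}\label{sec:learned}
Let $B$ be the unit ball of an infinite-dimensional separable Hilbert space $\Hc$. Consider predictors $x\mapsto f(Lx)$, where $f$ is $1$-Lipschitz and $L:\Hc\to\Hc$ has Frobenius (Hilbert--Schmidt) norm $\|L\|_F\le1$. These are Lipschitz functions of a learned Mahalanobis metric. Their worst-case generalization gap is
\[
G_n:=\sup_{\mu\text{ on }B}\ \E\sup_{f,L}\Big|\int f(Lx)\,d(\mu-\mu_n)(x)\Big|.
\]
Let $\sigma(m)$ be the supremum, over $\|L\|_F\le1$, of the best separation of $m$ points in the ellipsoid $L(B)$.

\begin{theorem}\label{thm:learned}
As $n\to\infty$, we have $G_n=(1+o(1))\,\sigma(n)$ and
\[
\tfrac14\ln\tfrac{16}7-o(1)\le\sigma(n)^2\ln n\le1+o(1).
\]
\end{theorem}

The lower bound on $G_n$ uses a single $L$. To first order, choosing the metric after seeing the data therefore costs no more than the worst fixed metric. Since $\frac14\ln\frac{16}7>0.206$, the sample size $n(\eps)$ beyond which $G_n\le\eps$ satisfies
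\[
0.206\,\eps^{-2}\le\ln n(\eps)\le(1+o(1))\,\eps^{-2}
\]
as $\eps\to0$. The earlier bounds on $\ln n(\eps)$ were $\Omega(\eps^{-2})$ and $O(\eps^{-2}\ln(1/\eps))$ \cite[Theorems 1 and 2]{MS23}.

\section{Conclusions and Future Work}
We have shown that, in high dimension, the worst-case Wasserstein error of the empirical measure is a packing distance. This gives the optimal constants in the classical distribution-free bounds, and it identifies the large-sample Euclidean constant with the sphere packing exponent. Our results are asymptotic in $d$, and the exact constants in a fixed dimension remain open. It would also be interesting to know whether $\sigma(n)^2\ln n$ converges, and whether the extremal ellipsoids are balls.

\appendix
\section{Proofs}
We write $T\mu$ for the image of $\mu$ under a map $T$. We often use the fact that the open $\eps$-balls around a maximal $\eps$-separated subset of a set cover that set.

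\subsection{Proof of Lemma \ref{lem:kernel}}
Put $N=N(\eps)$ and $\Lambda=n^{1/3}N^{2/3}$. Consider the symmetric functions $h:S\times S\to[0,\Lambda]$ that vanish when $\dist(x,y)\ge\eps$ and satisfy
\[
a(x):=\sum_yh(x,y)\mu(y)\le1\qquad\text{for all }x\in S.
\]
They form a nonempty compact set. Choose one that maximizes $\sum_xa(x)\mu(x)$, and let $U=\{x:a(x)<1\}$.

Suppose that $x,y\in U$, possibly equal, satisfy $\dist(x,y)<\eps$. Then $h(x,y)=\Lambda$. Otherwise we could slightly increase $h(x,y)=h(y,x)$, which keeps all constraints and increases the objective. Hence, for every $x\in U$,
\[
\Lambda\,\mu\{y\in U:\dist(x,y)<\eps\}\le a(x)<1 .
\]
A maximal $\eps$-separated subset of $U$ has at most $N$ points, and its open balls cover $U$. Therefore
\begin{equation}\label{eq:U}
\mu(U)\le N/\Lambda.
\end{equation}

Define $Q(x,y)=h(x,y)\mu(y)+(1-a(x))\mathbf 1\{x=y\}$. This is a Markov kernel with the required range. Since $\mu(x)Q(x,y)$ is symmetric, $\mu Q=\mu$. Moreover,
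\[
(\mu_nQ-\mu)(y)=\mu(y)\Big(\frac1n\sum_{i=1}^nh(X_i,y)-a(y)\Big)+(1-a(y))\big(\mu_n(y)-\mu(y)\big).
\]
The variable $h(X_i,y)$ has mean $a(y)$ and second moment at most $\Lambda a(y)\le\Lambda$. The last term vanishes outside $U$. Summing over $y$ and using \eqref{eq:U},
\[
\E\|\mu_nQ-\mu\|_1\le\sqrt{\Lambda/n}+2N/\Lambda=3(N/n)^{1/3}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:general}}
We need a version of the standard multiscale bound \cite{DSS13,BL14,WB19} that applies to smoothed samples.

\begin{lemma}\label{lem:multi}
Let $S$ be a finite metric space with diameter $D_S$ and packing numbers $N_S$. Let $\bar Z$ be the average of $n$ i.i.d.\ random probability measures on $S$ with mean $\nu$. For every $\eps>0$,
\[
\E\,W_p^p(\bar Z,\nu)\le(8\eps)^p\Big[\tfrac13\E\|\bar Z-\nu\|_1+\sum_{j\ge0:\ 2^j\eps\le D_S}2^{jp}\sqrt{N_S(2^j\eps)/n}\Big].
\]
\end{lemma}

\textbf{Proof of Lemma \ref{lem:multi}.}
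Let $S_j$ be a maximal $2^j\eps$-separated subset of $S$. Compose nearest-point maps $S\to S_0\to\dots\to S_j$, and let $\mathcal A_j$ be the partition of $S$ into the fibers of this composition. The partitions are nested. The partition $\mathcal A_j$ has at most $N_S(2^j\eps)$ cells, each of diameter at most $2^{j+2}\eps$, and it has a single cell once $2^j\eps>D_S$.

We couple $\bar Z$ and $\nu$ in stages. First leave their common mass in place, so that mass $\frac12\|\bar Z-\nu\|_1$ is unmatched. At stage $j=0,1,\dots$, match as much of the remaining mass as possible inside each cell of $\mathcal A_j$. Earlier matches stay inside these cells, so the mass left after stage $j$ is
\[
u_j=\tfrac12\sum_{A\in\mathcal A_j}|\bar Z(A)-\nu(A)|.
\]
It follows that
\[
W_p^p(\bar Z,\nu)\le\tfrac12(4\eps)^p\|\bar Z-\nu\|_1+\sum_{j\ge0:\ 2^j\eps\le D_S}(2^{j+3}\eps)^pu_j .
\]
Each $\bar Z(A)$ is an average of $n$ independent $[0,1]$-valued variables with mean $\nu(A)$. Thus $\E u_j\le\sum_A\sqrt{\nu(A)/n}\le\sqrt{|\mathcal A_j|/n}$. Since $\frac12 4^p\le\frac13 8^p$, the lemma follows. \qed

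\textbf{Lower bound.} Let $\mu$ be uniform on an $\eps$-separated set of size $N(\eps)$. The unsampled points carry mass at least $1-n/N(\eps)$, and all of it must move a distance of at least $\eps$.

\textbf{Upper bound.} Rounding to a finite $\eta$-net of $\X$ changes $W_p(\mu,\mu_n)$ by at most $2\eta$. Since $\eta$ is arbitrary, we may assume that $\mu$ has finite support. Take $Q$ from Lemma \ref{lem:kernel}. One step of $Q$ couples $\mu_n$ with $\mu_nQ$, so $W_p(\mu_n,\mu_nQ)\le\eps$. The measure $\mu_nQ$ is the average of the i.i.d.\ measures $Q(X_i,\cdot)$, whose mean is $\mu$. Lemmas \ref{lem:kernel} and \ref{lem:multi} give $\E W_p^p(\mu_nQ,\mu)\le(8\eps)^p\Gamma$. The triangle inequalities for $W_p$ and for $L^p$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:constant}}
\textbf{Lower bounds.} Clearly $C_d\ge R_1$. For $m\ge d$ with $s(m)>0$, apply Theorem \ref{thm:general} with $\eps=s(m)$ and $n=\lfloor m/d\rfloor\ge m/(2d)$. Since $d\ge4$,
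\[
n^{1/d}R_n\ge(2d)^{-1/d}(1-1/d)\,m^{1/d}s(m)\ge d^{-3/d}m^{1/d}s(m).
\]
This proves the lower bounds in \eqref{eq:all} and \eqref{eq:large}. Taking $m=dn$ gives the claim about the $\liminf$.

\textbf{Upper bounds.} We may assume that the right side is finite. Suppose that $\beta>0$ and $M\ge2$ satisfy $m^{1/d}s(m)\le\beta$ for all $m\ge M$. If $N(t)\ge M$, then $s(N(t))\ge t$ gives $N(t)\le(\beta/t)^d$. Hence
\[
N(t)\le(\beta/t)^d+M\qquad\text{for all }t>0.
\]
Choose $\eps=\beta(d^{3p}/n)^{1/d}$, so that $N(2^j\eps)/n\le2^{-jd}d^{-3p}+M/n$. Because $d\ge4p$,
\[
\sum_{j\ge0}2^{j(p-d/2)}\le2,\qquad
\sum_{j\ge0:\ 2^j\eps\le D}2^{jp}\le2(D/\eps)^p\le2(D/\beta)^pn^{1/4}.
\]
Therefore
\begin{equation}\label{eq:Gamma}
\Gamma\le(d^{-3p}+M/n)^{1/3}+2d^{-3p/2}+2(D/\beta)^pM^{1/2}n^{-1/4}.
\end{equation}
Whenever $\Gamma\le4d^{-p}$, Theorem \ref{thm:general} gives
\begin{equation}\label{eq:final}
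n^{1/d}R_n\le\beta\,d^{3p/d}(1+32/d)\le\beta\,d^{27p/d}.
\end{equation}

For \eqref{eq:large}, any $\beta>\limsup m^{1/d}s(m)$ admits a suitable $M$. The right side of \eqref{eq:Gamma} tends to $d^{-p}+2d^{-3p/2}\le2d^{-p}$. So \eqref{eq:final} holds for all large $n$.

For \eqref{eq:all}, let $\beta$ be the right side of \eqref{eq:all} and let $M=d$. By \eqref{eq:R1}, $(D/\beta)^p\le2$. If $n\ge d^{10p}$, the three terms in \eqref{eq:Gamma} are at most $2d^{-p}$, $d^{-p}$ and $d^{-p}$, so \eqref{eq:final} holds. If $n<d^{10p}$, then $n^{1/d}R_n\le d^{10p/d}R_1\le d^{10p/d}\beta$. \qed

\subsection{Proof of Theorem \ref{thm:norms}}
We evaluate the right side of \eqref{eq:all} in each case.

\textbf{The Euclidean ball.} On $B_2^d$ we have $\E\|X_1-X_2\|_2^2\le2$ and $\|X_1-X_2\|_2\le2$. Hence $R_1\le\sqrt2$ for $p\le2$, and $R_1^p\le2^{p-1}$ for $p\ge2$. In both cases $R_1\le\kappa_p$. Conversely, $R_1\ge2^{1-1/p}$ by \eqref{eq:R1}, and the standard basis gives $s(d)\ge\sqrt2$.

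It remains to bound $m^{1/d}s(m)$ for $m\ge d$. We use the classical argument of Blichfeldt and Rankin \cite{Bli29,Ran55}. If $J$ points in a Euclidean ball of radius $r$ are $t$-separated, then $J(J-1)t^2\le\sum_{i,j}\|x_i-x_j\|_2^2\le2J^2r^2$. That is,
\begin{equation}\label{eq:simplex}
t^2(1-1/J)\le2r^2.
\end{equation}
Take $m\ge d$ points in $B_2^d$ with separation $t=s(m)$, and define $r$ by $2r^2=t^2(1-1/d)$. Applying \eqref{eq:simplex} to the unit ball shows that $r\le1$. Lift the points to the unit sphere of $\R^{d+1}$ by $x\mapsto(x,\sqrt{1-\|x\|_2^2})$, which does not decrease distances.

For a unit vector $u$, the spherical cap $\{y:\langle y,u\rangle\ge\sqrt{1-r^2}\}$ lies in the ball of radius $r$ around $\sqrt{1-r^2}\,u$. By \eqref{eq:simplex}, it contains at most $d$ of the lifted points. Let $v_d=\vol(B_2^d)$. The cap projects onto a $d$-dimensional ball of radius $r$, so its area is at least $v_dr^d$. The sphere has area $(d+1)v_{d+1}\le2(d+1)v_d$. Averaging over $u$ gives $mr^d\le2d(d+1)$, and so
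\[
m^{1/d}s(m)\le\sqrt2\,(1-1/d)^{-1/2}\big(2d(d+1)\big)^{1/d}\simeq\sqrt2 .
\]
Thus $C_d(B_2^d)\simeq\kappa_p$.

\textbf{The Euclidean cube.} The cube lies in a ball of radius $\sqrt d/2$, which gives the upper bound. By \eqref{eq:R1}, $R_1\ge2^{1-1/p}\sqrt d/2$. If $\mu$ is uniform on the vertices, then $Y=\|X_1-X_2\|_2^2$ is binomial with parameters $d$ and $1/2$. By H\"older's inequality,
\[
R_1\ge\E\sqrt Y\ge(\E Y)^{3/2}(\E Y^2)^{-1/2}=\sqrt{d/2}\,(1+1/d)^{-1/2}.
\]
The two estimates together give the lower bound.

\textbf{General norms.} For $t=s(m)\le2$, comparing volumes gives $m(t/2)^d\le(1+t/2)^d$. Hence $m^{1/d}s(m)\le2+t\le4$, and also $R_1\le2$. In the maximum norm, the $m=2^d$ vertices of $[-1,1]^d$ give $m^{1/d}s(m)=4$. \qed

\subsection{Proof of Theorem \ref{thm:moments}}
Write $C_d=C_d(B_2^d)$. Then $F_d\ge C_d$, and $C_d\to\kappa_p$ by Theorem \ref{thm:norms}. For the upper bound, rescale so that $\int\|x\|_2^q\,d\mu\le1$.

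\textbf{The case $n<d$.} Consider the linear map from $L^r(\mu;\mathbb C^d)$ to $L^r(\mu\otimes\mu;\mathbb C^d)$ that sends $g$ to $g(x)-g(y)$. Its norm is at most $\sqrt2$ for $r=2$ and at most $2$ for $r=\infty$. By the Riesz--Thorin theorem, it is at most $2^{1-1/r}$ for all $r\ge2$. Taking $r=\max\{p,2\}\le q$ and $g(x)=x$ gives $(\E\|X_1-X_2\|_2^p)^{1/p}\le\kappa_p$. By convexity,
\[
n^{1/d}\big(\E W_p^p(\mu,\mu_n)\big)^{1/p}\le d^{1/d}\kappa_p.
\]

\textbf{The case $n\ge d$.} We use the shell decomposition of \cite{DSS13,FG15}, with thin shells. Fix $\eta>0$, put $\gamma=(1-p/q)/2$, and assume $d\ge2p/\gamma$. Let $r_j=\eta(1+\eta)^j$. Define $A_0=\{\|x\|_2\le r_0\}$ and $A_j=\{r_{j-1}<\|x\|_2\le r_j\}$ for $j\ge1$. Put $w_j=\mu(A_j)$ and $\widehat w_j=\mu_n(A_j)$, and let
\[
\widetilde\mu=\sum_{j:\ w_j>0}\widehat w_j\,\mu(\cdot\mid A_j).
\]
Markov's inequality gives $w_j\le r_{j-1}^{-q}$ for $j\ge1$. Below, $H_1$ and $H_2$ are finite constants that depend only on $p,q,\eta$.

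First compare $\mu$ with $\widetilde\mu$. Leaving their common mass in place and coupling the rest arbitrarily gives $W_p^p(\mu,\widetilde\mu)\le2^{p-1}\sum_jr_j^p|w_j-\widehat w_j|$. Also,
\[
\E|w_j-\widehat w_j|\le\min\{2w_j,\sqrt{w_j/n}\}\le2w_j^{1-\gamma}n^{-\gamma}.
\]
Since $q(1-\gamma)>p$, the resulting series converges, and
\begin{equation}\label{eq:shell1}
\E W_p^p(\mu,\widetilde\mu)\le H_1n^{-\gamma}.
\end{equation}

Next compare $\widetilde\mu$ with $\mu_n$. Given the shell of every sample, the samples in $A_j$ are i.i.d.\ from $\mu(\cdot\mid A_j)$, which is supported in $r_jB_2^d$. Coupling inside each shell and using Jensen's inequality,
\begin{equation}\label{eq:shell2}
\E W_p^p(\widetilde\mu,\mu_n)\le C_d^p\,n^{-p/d}\sum_jr_j^p\,\E\widehat w_j^{\,1-p/d}\le C_d^p\,n^{-p/d}\sum_jr_j^pw_j^{1-p/d}.
\end{equation}
On $A_j$ we have $r_j\le\eta+(1+\eta)\|x\|_2$, so $(\sum_jw_jr_j^q)^{1/q}\le1+2\eta$. We also have $\sum_j\sqrt{w_j}\le H_2$. Put $\theta=p/(2\gamma d)\le1/4$. H\"older's inequality gives $\sum_jw_j^{1-\theta}\le(\sum_j\sqrt{w_j})^{2\theta}$, and a second application gives
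\[
\sum_jr_j^pw_j^{1-p/d}\le\Big(\sum_jw_jr_j^q\Big)^{p/q}\Big(\sum_jw_j^{1-\theta}\Big)^{2\gamma}\le(1+2\eta)^pH_2^{2p/d}.
\]
Combine this with \eqref{eq:shell1} and \eqref{eq:shell2}. Since $n\ge d\ge2p/\gamma$,
\[
n^{1/d}\big(\E W_p^p(\mu,\mu_n)\big)^{1/p}\le(1+2\eta)H_2^{2/d}C_d+H_1^{1/p}d^{-\gamma/(2p)}.
\]
The two cases give $\limsup_dF_d\le(1+2\eta)\kappa_p$, and $\eta$ is arbitrary. \qed

\subsection{Proof of Proposition \ref{prop:each}}
The lower bound follows from Theorem \ref{thm:general} with $\eps=s(dn)$. For the upper bound, take any $\eps>s(\lfloor n/d^{3p}\rfloor)$, so that $N(\eps)/n\le d^{-3p}$.

Let $t=2^j\eps\le2$ with $j\ge3$, and let $x_1,\dots,x_{N(t)}\in K$ be $t$-separated. The balls $x_i/2+(t/8)K$ lie in $K$ and are at distance at least $t/4\ge\eps$ from each other. By volume, a maximal $\eps$-separated subset of each has at least $(t/(8\eps))^d$ points. Hence $N(2^j\eps)\le2^{-(j-3)d}N(\eps)$. For $j\le3$ we use $N(2^j\eps)\le N(\eps)$. This gives
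\[
\Gamma\le d^{-p}+3\cdot8^pd^{-3p/2}\le4(8/d)^p,
\]
so $R_n\le\eps(1+256/d)$. Now let $\eps$ decrease to $s(\lfloor n/d^{3p}\rfloor)$.

The bounds are invariant under translation and scaling, so they apply to $[0,1]^d$ in the maximum norm. There $N(t)=(\lfloor1/t\rfloor+1)^d$: a grid attains this number, and the cube splits into this many subcubes of side less than $t$. Thus $s(m)=1/k$ whenever $k^d<m\le(k+1)^d$. For $k=\lfloor a\rfloor$ and large $d$, both $dn$ and $\lfloor n/d^{3p}\rfloor$ lie in this range. \qed

\subsection{Proof of Theorem \ref{thm:packing}}
We use the following classical facts \cite{KT59,Rog64}. As $t\to0$, we have $(t/2)^dN(t)\to\delta(K)V$. The least number of translates of $tK$ that cover $\X$ is $(1+o(1))\vartheta(K)Vt^{-d}$, where $\vartheta(K)$ is the translative covering density. Rogers \cite{Rog57} proved that $\vartheta(K)\le d\ln d+d\ln\ln d+5d$ for $d\ge3$. This is less than $2d^2$ for $d\ge4$.

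\textbf{The empirical measure.} Since $N(s(m))\ge m>N(t)$ for all $t>s(m)$, the first fact gives $m^{1/d}s(m)\to2(\delta(K)V)^{1/d}$. Now apply Theorem \ref{thm:constant}.

\textbf{The minimax upper bound.} Let $\eps=(2d^{2+2p}V/n)^{1/d}$. For large $n$, there is a set $S\subset\X+\eps K$ with $\X\subset S+\eps K$ and
\[
|S|\le2d^2V\eps^{-d}=nd^{-2p}.
\]
Let $T$ send each point to a nearest point of $S$, and take $\widehat\mu=T\mu_n$. Then $W_p(\mu,T\mu)\le\eps$ and $\E\|T\mu_n-T\mu\|_1\le\sqrt{|S|/n}\le d^{-p}$.

Fix $\eta>0$ with $\vol(\X+2\eta K)\le2\vol(\X)$. Once $\eps\le\eta$, comparing volumes gives $N_S(t)\le2V(2/t)^d$ for $t\le2\eta$. For larger $t$, we have $N_S(t)\le M:=2V\eta^{-d}$. Hence
\[
N_S(\eps)/n\le d^{-2p},\qquad N_S(2^j\eps)/n\le2^{-(j-1)d}d^{-2p}+M/n\quad(j\ge1).
\]
Apply Lemma \ref{lem:multi} to $T\mu_n$. Its bracket is at most $(\frac43+2^{p+1})d^{-p}+O(n^{p/d-1/2})$, which is at most $(6/d)^p$ for large $n$. Thus $R_n^*\le\eps(1+48/d)\simeq(V/n)^{1/d}$.

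\textbf{The minimax lower bound.} We use a prior with random support, a standard device (see, e.g., \cite{NR22}). Draw $m=dn$ independent uniform points $Y_1,\dots,Y_m$ of $\X$, and let $\mu=\frac1m\sum_i\delta_{Y_i}$. Generate the sample by drawing $n$ independent uniform indices. Given these indices, the sample and $\widehat\mu$, the unsampled $Y_i$ are still independent and uniform.

Let $t=(V/(d^2n))^{1/d}$, and let $O$ be the union of the open balls of radius $t$ around the unsampled points. Any fixed point of $\R^d$ lies in $O$ with conditional probability at most $mt^d/V=1/d$. Hence $\E\widehat\mu(O)\le1/d$. The unsampled points have $\mu$-mass at least $1-1/d$, so every coupling moves mass at least $1-1/d-\widehat\mu(O)$ by a distance of at least $t$. Therefore $R_n^*\ge(1-2/d)^{1/p}\,t\simeq(V/n)^{1/d}$. \qed

\subsection{Proof of Theorem \ref{thm:learned}}
\textbf{Bounds on $\sigma$.} Suppose that $x_1,\dots,x_m\in B$ and that the points $Lx_i$ are $t$-separated. Let $g$ be a standard Gaussian vector in their span, and let $\xi_i$ be independent standard normal variables. The increments of $\langle g,Lx_i\rangle$ have variance at least $t^2$, which is the variance of the increments of $t\xi_i/\sqrt2$. By the Sudakov--Fernique inequality,
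\[
\frac t{\sqrt2}\,\E\max_i\xi_i\le\E\max_i\langle g,Lx_i\rangle\le\E\|L^*g\|\le\|L\|_F\le1 .
\]
Since $\E\max_i\xi_i=(1+o(1))\sqrt{2\ln m}$, we get $\sigma(m)^2\ln m\le1+o(1)$.

For a fixed angle $\alpha\in(0,\pi/2)$, the unit sphere of $\R^k$ contains $(\sin\alpha)^{-(1+o(1))k}$ points with pairwise angles at least $\alpha$ \cite{Wyn65}. For $\cos\alpha=3/4$, this gives $(16/7)^{(1+o(1))k/2}$ points with squared distances at least $1/2$. Take $L$ to be $k^{-1/2}$ times the projection onto a copy of $\R^k$. The squared separation becomes $1/(2k)$, so $\sigma(m)^2\ln m\ge\frac14\ln\frac{16}7-o(1)$.

\textbf{Slow variation of $\sigma$.} Suppose that $(L,x_1,\dots,x_m)$ achieves separation $t$ and $(L',y_1,\dots,y_{m'})$ achieves $t'$. Put $\eta=t/(t+t')$. On $\Hc\oplus\Hc\cong\Hc$, the operator $\sqrt{1-\eta}\,L\oplus\sqrt\eta\,L'$ has Frobenius norm at most one. The $mm'$ points $(\sqrt{1-\eta}\,x_i,\sqrt\eta\,y_j)$ lie in the unit ball, and their images are separated by $\min\{(1-\eta)t,\eta t'\}=tt'/(t+t')$. Hence
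\[
1/\sigma(mm')\le1/\sigma(m)+1/\sigma(m').
\]
Let $m_-=\lfloor n/\ln^3n\rfloor$, $m_+=\lceil n\ln n\rceil$ and $m'=\lceil\ln^5n\rceil$. For large $n$ we have $m_+\le m_-m'$. By the bounds above, $1/\sigma(m')=O(\sqrt{\ln\ln n})=o(1/\sigma(m_-))$. Since $\sigma$ is nonincreasing,
\begin{equation}\label{eq:slow}
\sigma(m_\pm)=(1+o(1))\,\sigma(n).
\end{equation}

\textbf{A fixed metric.} By Kantorovich duality, $G_n=\sup_\mu\E\sup_LW_1(L\mu,L\mu_n)$. Each $L(B)$ is compact and has diameter at most $2$. The lower bound of Theorem \ref{thm:general} gives
\begin{equation}\label{eq:Glow}
G_n\ge(1-1/\ln n)\,\sigma(m_+).
\end{equation}
For $\eps>\sigma(m_-)$, the packing number of $L(B)$ at scale $\eps$ is less than $m_-$. Round to a finite net as in the proof of Theorem \ref{thm:general}, apply Lemma \ref{lem:kernel}, and use $W_1(\nu,\nu')\le\|\nu-\nu'\|_1$ on $L(B)$. For every fixed $L$ and $\mu$, this gives
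\begin{equation}\label{eq:fixed}
\E W_1(L\mu,L\mu_n)\le\sigma(m_-)+3/\ln n .
\end{equation}

\textbf{Uniformity over metrics.} We compress $L$ to a finite-dimensional subspace, which does not increase its norm. The same step is used for kernelized metric learning in \cite[Lemma 1]{TCM25}, with the span of the sample as the subspace. Here we use a subspace that depends only on $\mu$.

Let $\Sigma=\int x\otimes x\,d\mu$, and let $\Sigma_n$ be its empirical version. Then $\operatorname{tr}\Sigma\le1$ and $\E\|\Sigma_n-\Sigma\|_F\le n^{-1/2}$. Let $P$ project onto the top $k=\lceil n^{1/4}\rceil$ eigenvectors of $\Sigma$, and put $P^\perp=I-P$. For every $\|L\|_F\le1$,
\[
\int\|LP^\perp x\|^2d\mu\le\|P^\perp\Sigma P^\perp\|_{\rm op}\le\frac1k,
\qquad
\int\|LP^\perp x\|^2d\mu_n\le\frac1k+\|\Sigma_n-\Sigma\|_F .
\]
Replacing $L$ by $LP$ therefore changes $\E\sup_LW_1(L\mu,L\mu_n)$ by $O(n^{-1/8})$.

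The distances induced by $LP$ equal those induced by $AP$, where $A=(PL^*LP)^{1/2}$ is a $k\times k$ matrix with $\|A\|_F\le1$. The Frobenius unit ball of such matrices has a $1/n$-net of size at most $(3n)^{k^2}$. Passing to the net changes $W_1(AP\mu,AP\mu_n)$ by at most $2/n$. For fixed $A$, changing one sample also changes this quantity by at most $2/n$. By the bounded differences inequality, it is sub-Gaussian around its mean with variance proxy $1/n$. The sub-Gaussian maximal inequality and \eqref{eq:fixed} now give
\[
G_n\le\sigma(m_-)+\frac3{\ln n}+\sqrt{\frac{2k^2\ln(3n)}n}+O(n^{-1/8}).
\]
The error terms are $o((\ln n)^{-1/2})=o(\sigma(n))$. Together with \eqref{eq:slow} and \eqref{eq:Glow}, this proves the theorem. \qed

\section{Discussion}
The closest earlier results are those of Kloeckner \cite{Klo20} and Fournier \cite{Fou23}. Our analysis differs from theirs in both the upper and the lower bounds.

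Their upper bounds charge the diameter of a cell for the mass moved inside it, and the construction of nested cells enters the leading constant. In Theorem \ref{thm:general}, the kernel of Lemma \ref{lem:kernel} handles almost all of the mass, and nested cells enter only through $\Gamma$. Better coverings alone would not give our result. A partition of $B_2^d$ into at most $n$ cells has a cell of diameter at least $2n^{-1/d}$, by the isodiametric inequality. The true error is below $1.321\,n^{-1/d}$ when $d$ and then $n$ are large.

Their lower bounds use the uniform distribution, whose constant is $V^{1/d}$ to first order, in agreement with \cite{Tal92}. Theorem \ref{thm:packing} shows that a distribution-free bound for the empirical measure must be larger by the factor $2\delta(K)^{1/d}$. The extremal distributions are discrete and change with $n$, so limits taken for a fixed $\mu$ do not detect them.

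Finally, we have not optimized the factor $d^{27p/d}$. In small dimensions the tables of \cite{Fou23} give better numerical values, and they also cover the range $d<4p$, where we make no claim about optimal constants.

\end{document}
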